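# Exact Rounding with Positive Shifts and Noisy Fixed Point Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of rounding a matrix $X$ in the $k$-way elliptope to the $k$-partition matrix $Y$ that maximizes $(X+aJ)\cdot Y$, where $J$ is the all-ones matrix. Fixed point rounding for Max $k$-Cut relaxes this problem for one value of the shift $a$. We show that the complexity of the unrelaxed problem changes at $a=0$. It is NP-hard for $-1<a\le 0$. For $a>0$ it can be solved exactly in time $n^{O(k/a)}$, with no assumption on $X$. For fixed $k$ the order of this exponent is optimal under the Exponential Time Hypothesis. Our method repeats randomized rounding $O(\log n)$ times, with Gaussian vectors centered at the current cluster sums, and it can be derandomized. More generally, it replaces the rank in the known exact algorithms for partitioning unit vectors by a parameter that can be bounded at full rank. As an application we determine the costs for which Binder's loss can be minimized in polynomial time when the input clusterings have at most $k$ clusters.

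## 1. Introduction

Algorithms based on semidefinite programming (SDP) usually end with a rounding step that turns a matrix into a combinatorial solution. For Max Cut and Max $k$-Cut the standard choices are the randomized methods of Goemans and Williamson (1995) and Frieze and Jerrum (1997).

Felzenszwalb, Klivans and Paul (2022) proposed to aim instead for the partition matrix nearest to the SDP solution $X$. They call this the closest vertex problem. They observe that it amounts to maximizing $(X+aJ)\cdot Y$ over partition matrices $Y$, for the shift $a_k=(1-k/2)/(k-1)$. Their algorithm replaces this maximization by its SDP relaxation and iterates.

Other shifts also give sensible rounding rules. For every $a\in(-1,1/(k-1))$ a partition matrix rounds to itself, and $a$ sets the price of wrongly splitting a pair against that of wrongly joining one. This raises a question: for which shifts is the relaxation necessary?

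In this paper we give a complete answer. For fixed $k\ge2$ and rational $a$ in this interval, the rounding problem is NP-hard if $a\le0$ and is solvable in polynomial time if $a>0$. Hardness follows from a routine reduction, and the main contribution is the algorithm. It lists all optimal partitions in time $n^{O(k/a)}$, for every $X$. When $k=2$ the shift $a_k$ lies exactly at the threshold. Finding the cut closest to a correlation matrix is NP-hard, but any fixed bias against splitting makes it polynomial.

The algorithm combines randomized rounding with fixed point iteration. Its first step is the method of Frieze and Jerrum. Each later step rounds again, with the $k$ Gaussian vectors centered at the current cluster sums and their standard deviation halved. After $O(\log n)$ steps each optimal partition is returned with probability at least $n^{-O(k/a)}$. The key observation is that the expected loss from a noisy step is a sum over the elements. In the analysis we can therefore replace high-dimensional noise by low-dimensional noise that looks at least as strong to each single element.

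The closest earlier results are exact algorithms for matrices of fixed rank. Hwang, Onn and Rothblum (1999) and Onn and Schulman (2001) partition $n$ vectors in $\mathbb R^r$ into $k$ sets so as to maximize a convex function of the cluster sums. The latter algorithm takes time $n^{O(kr)}$. Veldt, Wirth and Gleich (2017) apply this approach to correlation clustering with positive semidefinite weights. Stevens et al. (2026) solve fixed rank quadratic problems over roots of unity, and obtain approximation guarantees for perturbations of such problems. For unit vectors and the quadratic objective, we replace $r$ in the bound $n^{O(kr)}$ by a quantity we call the spread. The spread never exceeds the rank. After a positive shift it is at most $1+1/a$, even when the rank is $n$.

Without a rank assumption there are approximation schemes for correlation clustering and consensus clustering with a fixed number of clusters (Giotis and Guruswami, 2006; Bonizzoni, Della Vedova and Dondi, 2009). There are also exact algorithms for instances whose optimum is stable under perturbation (Makarychev, Makarychev and Vijayaraghavan, 2014). Our algorithm is exact and needs no stability. Indeed, an instance can have $n^{\Omega(1/a)}$ optimal partitions. The constants in our exponents are large, and we make no claim about practical performance.

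In Section 2 we define the rounding problem and the spread. In Section 3 we analyze the noisy iteration, and in Section 4 we derandomize it. Section 5 contains the lower bounds. In Section 6 we apply the results to consensus clustering.

## 2. Rounding with a shift

Let $[n]=\{1,\dots,n\}$, with $n\ge2$, and let $k\ge 2$. For matrices write $X\cdot Y=\sum_{i,j}X_{i,j}Y_{i,j}$. All norms are Euclidean.

**Definition 1.** The *elliptope* $\mathcal L_n$ is the set of Gram matrices of $n$ unit vectors. The *$k$-way elliptope* is
$$\mathcal L_{n,k}=\{X\in\mathcal L_n \mid X_{i,j}\ge-1/(k-1)\}.$$

A *labeling* $\ell:[n]\to[k]$ defines a partition of $[n]$ into at most $k$ sets. Its *partition matrix* has entry $1$ where $\ell(i)=\ell(j)$ and $-1/(k-1)$ elsewhere. These matrices form a subset $\mathcal Q_{n,k}$ of $\mathcal L_{n,k}$. Nothing below depends on the vertex structure of $\mathcal L_{n,k}$.

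**Definition 2.** Let $-1<a<1/(k-1)$. The *rounding problem with shift $a$* is to find, given $X\in\mathcal L_{n,k}$,
$$\operatorname*{argmax}_{Y\in\mathcal Q_{n,k}}\ (X+aJ)\cdot Y.$$

Let $W=(X+aJ)/(1+a)$. The rounding problem is equivalent to maximizing
$$F(\ell)=\sum_{i,j:\ \ell(i)=\ell(j)}W_{i,j}.\tag{1}$$

To interpret the shift, let
$$Z=\frac{(k-1)X+J}{k},\qquad \theta=\frac{1-(k-1)a}{k}.$$
The entries of $Z$ lie in $[0,1]$, and $X+aJ$ is a positive multiple of $Z-\theta J$. Maximizing $F$ is therefore the same as minimizing
$$(1-\theta)\sum_{i<j:\ \ell(i)\ne\ell(j)}Z_{i,j}\;+\;\theta\sum_{i<j:\ \ell(i)=\ell(j)}(1-Z_{i,j}).\tag{2}$$
The shift $a_k$ gives the symmetric costs $\theta=1/2$, and positive shifts give $\theta<1/k$.

A larger shift changes the answer only through the cluster sizes.

**Proposition 3.** Let $Y^*$ solve the rounding problem with shift $a\ge a_k$. Then $Y^*$ is closest to $X$ among the partition matrices with the same cluster sizes. If its $k$ cluster sizes differ by at most one, it is closest to $X$ in all of $\mathcal Q_{n,k}$.

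*Proof.* The norm of $Y+a_kJ$ is constant on $\mathcal Q_{n,k}$. Hence, for $Y\in\mathcal Q_{n,k}$,
$$\tfrac12\big(\|X-Y\|^2-\|X-Y^*\|^2\big)=(X+a_kJ)\cdot(Y^*-Y)\ge(a-a_k)\,J\cdot(Y-Y^*).$$
The quantity $J\cdot Y$ is an increasing function of the sum of the squared cluster sizes. Both claims follow. ∎

When $a\ge0$ we have $W\in\mathcal L_n$. Our algorithms maximize (1) for an arbitrary $W\in\mathcal L_n$, and their running time depends on the following parameter.

**Definition 4.** Let $W$ be the Gram matrix of unit vectors $w_1,\dots,w_n\in\mathbb R^D$. The *spread* of $W$ is
$$\rho(W)=\min\{\operatorname{tr}C \mid C\succcurlyeq0,\ \ w_i^TCw_i\ge1\text{ for all }i\}.$$

Compressing $C$ to the span of the $w_i$ preserves the constraints and does not increase the trace. So $\rho(W)$ does not depend on the choice of vectors. Note that $\rho(W)\ge1$.

**Proposition 5.** If $W,W'\in\mathcal L_n$ and $W\succcurlyeq\beta W'$ with $\beta>0$, then $\rho(W)\le\operatorname{rank}(W')/\beta$. In particular $\rho(W)\le\operatorname{rank}(W)$, and for $X\in\mathcal L_n$ and $a>0$,
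$$\rho\left(\frac{X+aJ}{1+a}\right)\le1+\frac1a.$$

*Proof.* Write $W'$ as the Gram matrix of unit vectors $u_i\in\mathbb R^r$, where $r=\operatorname{rank}(W')$. Write $W-\beta W'$ as the Gram matrix of vectors $v_i$. Take $w_i=(\sqrt\beta\,u_i,v_i)$, and let $C$ be $1/\beta$ times the projection onto the first $r$ coordinates. This proves the first claim. The special cases are $W'=W$ with $\beta=1$, and $W'=J$ with $\beta=a/(1+a)$. ∎

## 3. Noisy fixed point iteration

In this section we show that a short random process reaches each maximizer of $F$ with probability at least $n^{-O(k\rho(W))}$.

Here and in Section 4, $W$ is the Gram matrix of unit vectors $w_1,\dots,w_n\in\mathbb R^D$, and $d\ge\rho(W)$ is a given integer. We fix a matrix $C$ that attains $\rho(W)$. It is used only in the analysis.

### 3.1 The iteration

The *cluster sums* of a labeling form the vector
$$\sigma(\ell)=\Big(\sum_{\ell(i)=1}w_i,\ \dots,\sum_{\ell(i)=k}w_i\Big)\in(\mathbb R^D)^k.$$
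We have $F(\ell)=\|\sigma(\ell)\|^2\le n^2$. Let $\operatorname{gap}(\ell)=\max F-F(\ell)$, and call $\ell$ *optimal* if its gap is zero.

For $y=(y_1,\dots,y_k)\in(\mathbb R^D)^k$, let $R(y)$ be the labeling that gives $i$ the label $c$ maximizing $w_i\cdot y_c$. Ties go to the smallest label. Then
$$y\cdot\sigma(R(y))\ge y\cdot\sigma(\ell)\quad\text{for every }\ell.\tag{3}$$
Thus $y\mapsto\sigma(R(y))$ is iterated linear optimization, in the sense of Felzenszwalb, Klivans and Paul (2021), over the convex hull of the vectors $\sigma(\ell)$.

This map can have poor fixed points. Suppose $a>0$ and $X$ is the matrix of a partition into $k$ equal sets. Then $W$ has positive row sums, so a constant labeling gives a fixed point. We add noise to escape such points.

**Noisy iteration.** Let $r_t=n/2^t$ and $\tau_t=r_t/(8\sqrt{kd})$. Start from $y^0=0$ and set
$$y^{t+1}=\sigma\big(R(y^t+\tau_tg^t)\big),$$
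where the $g^t$ are independent standard Gaussian vectors in $(\mathbb R^D)^k$. Return $R(y^N)$ for $N=\lceil\log_2 2n\rceil$.

### 3.2 Reaching an optimal labeling

Fix a labeling $p$ and let $s=\sigma(p)$. Define the *margins*
$$\mu(i,c)=w_i\cdot(s_{p(i)}-s_c),\qquad \mu(\ell)=\sum_{i=1}^n\mu(i,\ell(i))=s\cdot(s-\sigma(\ell)).$$
Expanding the square gives
$$\|\sigma(\ell)-s\|^2+\operatorname{gap}(\ell)=2\mu(\ell)+\operatorname{gap}(p).\tag{4}$$

We first consider a step without noise.

**Lemma 6.** Suppose $p$ is optimal and $\|y-s\|\le r$. Let $\ell=R(y)$. Then,

(a) $\mu(i,c)\ge1$ whenever $c\ne p(i)$.

(b) $\|\sigma(\ell)-s\|\le2r$ and $\operatorname{gap}(\ell)\le r^2$.

(c) If $r\le1/2$ then $\ell=p$.

*Proof.* Changing the single label $p(i)$ to $c$ moves $s$ by a vector of squared length $2$. So (a) follows from (4).

Let $u=\sigma(\ell)-s$. By (3) we have $y\cdot u\ge0$, and hence
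$$\mu(\ell)=-s\cdot u\le(y-s)\cdot u\le r\|u\|.$$
Now (4) gives $\|u\|^2+\operatorname{gap}(\ell)\le2r\|u\|$, which implies (b). If $r\le1/2$ then $\mu(\ell)\le2r^2<1$, and (a) forces $\ell=p$. ∎

The next lemma is the central estimate. A standard Gaussian vector $g$ has expected squared length $kD$, but its effect on the cluster sums is bounded in terms of $kd$.

**Lemma 7.** For every labeling $p$, with $s=\sigma(p)$, and every $\tau>0$,
$$\mathbb E\,\|\sigma(R(s+\tau g))-s\|^2\le4kd\tau^2+2\operatorname{gap}(p).$$

*Proof.* First let $z$ be any perturbation, and put $\ell=R(s+z)$ and $u=\sigma(\ell)-s$. By (3) we have $(s+z)\cdot u\ge0$. Together with (4) this gives
$$\mu(\ell)\le z\cdot u\le\|z\|^2+\tfrac14\|u\|^2\le\|z\|^2+\tfrac12\mu(\ell)+\tfrac14\operatorname{gap}(p).$$
Therefore
$$\mu(R(s+z))\le2\|z\|^2+\tfrac12\operatorname{gap}(p).\tag{5}$$

Let $h=(h_1,\dots,h_k)$ have independent centered Gaussian blocks with covariance $C$, so that $\mathbb E\|h\|^2\le kd$. We claim that
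$$\mathbb E\,\mu(R(s+\tau g))\le\mathbb E\,\mu(R(s+\tau h)).\tag{6}$$

Both sides are sums over $i$, and we compare them term by term. Fix $i$ and let $\gamma$ be a standard Gaussian vector in $\mathbb R^k$. For $t>0$ let $c_t$ be the smallest label maximizing $w_i\cdot s_c+t\gamma_c$. The label of $i$ in $R(s+\tau g)$ is distributed as $c_\tau$. Its label in $R(s+\tau h)$ is distributed as $c_{\lambda\tau}$, where $\lambda=(w_i^TCw_i)^{1/2}\ge1$.

The label $c_t$ minimizes $\mu(i,c)/t-\gamma_c$. For $t<t'$, adding the optimality inequalities for $c_t$ and $c_{t'}$ gives
$$\left(\frac1t-\frac1{t'}\right)\big(\mu(i,c_t)-\mu(i,c_{t'})\big)\le0.$$
So $\mu(i,c_t)$ is nondecreasing in $t$ for every $\gamma$. This proves (6).

By (5) and (6),
$$\mathbb E\,\mu(R(s+\tau g))\le2kd\tau^2+\tfrac12\operatorname{gap}(p).$$
The lemma now follows from (4). ∎

Lemma 7 concerns noise centered at the unknown point $s$. Centering it at a nearby point costs a factor that does not depend on the dimension. Let
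$$q=\tfrac14\exp(-64kd).$$

**Proposition 8.** Let $t\ge0$. If $\operatorname{gap}(p)\le r_t^2/8$ then
$$\Pr\big(\|y^t-\sigma(p)\|\le r_t\big)\ge q^t.$$

*Proof.* Let $s=\sigma(p)$. We have $\|y^0-s\|\le n=r_0$. Let $j<t$, and condition on a value $y$ of $y^j$ with $\|y-s\|\le r_j$. It suffices to show that $\|y^{j+1}-s\|\le r_j/2$ with probability at least $q$.

Consider the set
$$E=\{z \mid \|\sigma(R(z))-s\|\le r_j/2\}.$$
Let $\varphi_s$ and $\varphi_y$ be the densities of $s+\tau_jg$ and $y+\tau_jg$. Since $r_j\ge2r_t$, the bound in Lemma 7 with $\tau=\tau_j$ is at most $r_j^2/16+r_j^2/16=r_j^2/8$. Markov's inequality gives $\int_E\varphi_s\ge1/2$. By the Cauchy–Schwarz inequality,
$$\frac14\le\Big(\int_E\varphi_s\Big)^2\le\Big(\int_E\varphi_y\Big)\Big(\int\frac{\varphi_s^2}{\varphi_y}\Big)=\Big(\int_E\varphi_y\Big)\exp\Big(\frac{\|y-s\|^2}{\tau_j^2}\Big).$$
The exponent is at most $64kd$, so $\int_E\varphi_y\ge q$. ∎

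We can now prove the guarantee for the iteration. As with the contraction algorithm for minimum cuts (Karger and Stein, 1996), it also bounds the number of solutions.

**Theorem 9.** The noisy iteration returns each optimal labeling with probability at least $(4n)^{-94kd}$. In particular there are at most $(4n)^{94kd}$ optimal labelings.

*Proof.* Let $p$ be optimal. By Proposition 8, $\|y^N-\sigma(p)\|\le r_N\le1/2$ with probability at least $q^N$. In that case $R(y^N)=p$ by Lemma 6(c). Finally, $N\le\log_24n$ and $\log_2(1/q)=2+64kd/\ln2\le94kd$. ∎

## 4. Deterministic rounding

We now obtain an exponent of the same order without randomness. The algorithm keeps a list of labelings at each scale $r_t$. Proposition 8 is used to show that the lists stay short.

We need to know that a good labeling with nearly the right cluster sums has few wrong labels.

**Lemma 10.** If $p$ is optimal and $\ell$ differs from $p$ on $H$ elements, then
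$$H^2\le\pi kd\,\big(\|\sigma(\ell)-\sigma(p)\|^2+\operatorname{gap}(\ell)\big).$$

*Proof.* Take margins with respect to $p$. For each $i$ with $\ell(i)\ne p(i)$, let $u_i$ be the change in $\sigma(p)$ caused by giving $i$ the label $\ell(i)$. Let $h$ be as in the proof of Lemma 7. Then $h\cdot u_i$ is a centered Gaussian with variance at least $2$, so its positive part has mean at least $1/\sqrt\pi$.

Let $\ell'$ agree with $\ell$ on those $i$ with $h\cdot u_i>0$, and with $p$ elsewhere. The margins are nonnegative by Lemma 6(a), so (4) gives
$$\|\sigma(\ell')-\sigma(p)\|^2\le2\mu(\ell')\le2\mu(\ell).$$
Therefore
$$\frac H{\sqrt\pi}\le\mathbb E\big[h\cdot(\sigma(\ell')-\sigma(p))\big]\le\sqrt{2\mu(\ell)}\ \mathbb E\|h\|\le\sqrt{2\mu(\ell)\,kd}.$$
Now substitute for $2\mu(\ell)$ using (4). ∎

A *move* of $\ell$ is the change in $\sigma(\ell)$ caused by altering one label. There are fewer than $nk$ moves, and each has squared length $2$. We approximate a sum of many moves by a multiple of a sum of few, using the sampling argument of Maurey (see Pisier, 1981).

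**Theorem 11.** Given $k$, a rational $W\in\mathcal L_n$ and an integer $d\ge\rho(W)$, one can list all partitions into at most $k$ sets that maximize $F$. The algorithm is deterministic and takes time $n^{O(kd)}$ times a polynomial in the input length.

*Proof.* We may assume $k\le n$. We construct sets of labelings $S_0,S_1,\dots$ with three properties.

(i) Every $\ell\in S_t$ has $\operatorname{gap}(\ell)\le r_t^2$.

(ii) For every optimal $p$, some $\ell\in S_t$ has $\|\sigma(\ell)-\sigma(p)\|\le3r_t$.

(iii) $|S_t|\le q^{-t}$.

For $S_0$ take any single labeling. Given $S_t$, let $r=r_{t+1}$ and $b=4096kd$. Form all vectors
$$y=\sigma(\ell)+\frac Hb(u_1+\dots+u_b),$$
where $\ell\in S_t$, $H\in\{0,\dots,n\}$, and $u_1,\dots,u_b$ are moves of $\ell$, with repetition allowed. Call the labelings $R(y)$ *candidates*. Discard each candidate whose value is more than $r^2/16$ below that of the best candidate. Among the rest, greedily choose a maximal set $S_{t+1}$ whose vectors of cluster sums are pairwise more than $2r$ apart.

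To check the properties, let $p$ be optimal and take $\ell\in S_t$ as in (ii). Then $\sigma(p)-\sigma(\ell)$ is a sum of $H$ moves of $\ell$, where Lemma 10 gives
$$H^2\le10\pi kd\,r_t^2\le128kd\,r^2.$$
If $H=0$ then $\sigma(p)$ is one of the vectors $y$. Otherwise draw $u_1,\dots,u_b$ independently and uniformly from these $H$ moves. The resulting $y$ has mean $\sigma(p)$, and
$$\mathbb E\|y-\sigma(p)\|^2\le\frac{2H^2}{b}\le\frac{r^2}{16}.$$
In both cases some $y$ is within $r/4$ of $\sigma(p)$. By Lemma 6(b) there is a candidate $\ell'$ with
$$\|\sigma(\ell')-\sigma(p)\|\le r/2,\qquad\operatorname{gap}(\ell')\le r^2/16.$$

This candidate is not discarded. By maximality, $\sigma(\ell')$ is within $2r$ of the cluster sums of a member of $S_{t+1}$, which proves (ii). The best candidate has gap at most $r^2/16$, so every member of $S_{t+1}$ has gap at most $r^2/8$. This proves (i). It also shows that Proposition 8 applies at time $t+1$ to every member of $S_{t+1}$. The corresponding events are disjoint by the separation condition, which proves (iii).

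We stop at $t=\lceil\log_26n\rceil$, when $3r_t\le1/2$. By (ii) and Lemma 6(c), every optimal labeling equals $R(\sigma(\ell))$ for some $\ell\in S_t$. We compute these labelings and keep those of largest value.

Each stage has at most $q^{-t}(n+1)(nk)^b=n^{O(kd)}$ candidates. Every block of every vector used is a combination of the $w_i$ with rational coefficients of $O(\log(nkd))$ bits. All inner products and squared distances can therefore be computed exactly from $W$. ∎

Combining Theorem 11 with Proposition 5 gives our main result.

**Corollary 12.** For $0<a<1/(k-1)$, all solutions of the rounding problem with shift $a$ can be listed deterministically in time $n^{O(k/a)}$ times a polynomial in the input length.

Theorem 11 also applies to the unshifted problem, where $W=X$. For example, let $k=2$ and fix $\beta>0$. The closest cut can be found in polynomial time whenever $X\succcurlyeq\beta Y$ for some cut matrix $Y$. The matrix $Y$ need not be known, and it need not be the answer.

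## 5. Lower bounds

In this section we show that Corollary 12 cannot be improved in the range of shifts or in the dependence on $a$, under standard complexity assumptions.

### 5.1 Nonpositive shifts

The following reduction uses pairwise independent labels. For $k=2$ the same device appears in the hardness proofs for consensus clustering of Dörnfelder et al. (2014) and Chen, Hermelin and Sorge (2018).

**Proposition 13.** Fix $k\ge2$ and a rational $a\in(-1,0]$. The rounding problem with shift $a$ is NP-hard, even when $X$ is given as the average of a list of $k$-partition matrices. For such inputs it is also NP-hard to maximize $F$ over partitions with any number of sets.

*Proof.* Choose distinct vectors $\chi_1,\dots,\chi_n\in\{0,1\}^L$, where $L=\lceil\log_2n\rceil$. For uniform $\xi\in\mathbb Z_k^L$, let $\ell(i)=\chi_i\cdot\xi\bmod k$. The sample space has polynomial size. For $i\ne j$ the vector $\chi_i-\chi_j$ has an entry $\pm1$, so $\ell(i)-\ell(j)$ is uniform. The average partition matrix is therefore $I$.

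Fix a pair $i<j$ and overwrite $\ell(j)$ by $\ell(i)$, or by $\ell(i)+1$. The differences for all other pairs stay uniform. The average changes only in positions $(i,j)$ and $(j,i)$, where it becomes $1$ or $-1/(k-1)$, respectively.

Let $B\ne0$ be a symmetric matrix with zero diagonal and entries in $\{-1,0,1\}$. Take one copy of the first list for each pair with $B_{i,j}=1$. Take $k-1$ copies of the second list for each pair with $B_{i,j}=-1$. The average is $I+B/M$, where $M$ is the total number of copies. Mixing in the one-cluster partition gives a list of polynomial length with average
$$X=-aJ+(1+a)(I+B/M).$$
For this input $W=I+B/M$.

When $-B$ is an adjacency matrix, maximizing $F$ with $k$ labels is Max $k$-Cut. When $B$ has off-diagonal entries $\pm1$, maximizing $F$ over all partitions is correlation clustering, which is NP-hard (Bansal, Blum and Chawla, 2004). ∎

### 5.2 Small positive shifts

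A positive shift rewards merging, and this limits the number of independent choices that can be made at one scale. We can still place $\Omega(1/a)$ choices at each of $\Omega(\log n)$ scales, for fixed $k$.

Let $0<a\le1/(32k)$ and $L\ge1$. Define
$$\nu=\left\lfloor\frac1{32ka}\right\rfloor,\qquad m=\nu L,\qquad\kappa=\frac1{2(k-1)},\qquad\epsilon=\frac\kappa{m^2}.$$
We use $m$ *blocks*, with $\nu$ blocks at each level $j=0,\dots,L-1$. A block $t$ at level $j$ consists of $k$ *groups*, each with $n_t=k^j$ elements. The total number of elements is $n\le2\nu k^L$.

Let $G$ be a graph on the blocks. Define a matrix indexed by the groups, with the following entries:

- $1$ on the diagonal;
- $-\kappa$ between different groups of one block;
- $-\epsilon/(n_tn_{t'})$ between the first groups of blocks $t$ and $t'$ that are adjacent in $G$;
- $0$ elsewhere.

The off-diagonal entries of a row have absolute sum at most $1/2+m\epsilon\le1$, so this matrix is positive semidefinite. Its entries are at least $-\kappa$. Repeating each row and column once for each element of its group gives a matrix $X^G\in\mathcal L_{n,k}$.

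**Lemma 14.** A labeling is optimal for $X^G$ with shift $a$ if and only if it is constant on groups, it uses all $k$ labels in each block, and the labels of the first groups form a maximum $k$-cut of $G$.

*Proof.* An optimal $p$ satisfies $p=R(\sigma(p))$ by Lemma 6(c). The elements of a group have the same vector $w_i$, so $p$ is constant on groups.

Let $\ell$ be constant on groups, and let $1+\delta_{t,c}$ be the number of groups in block $t$ with label $c$. The integer vector $\delta_t$ has coordinate sum zero. Let $U(\ell)$ be the number of edges of $G$ whose two first groups have the same label. Expanding (1) gives
$$(1+a)F(\ell)=K-\kappa\sum_tn_t^2\|\delta_t\|^2+a\Big\|\sum_tn_t\delta_t\Big\|^2-2\epsilon U(\ell),\tag{7}$$
where $K$ does not depend on $\ell$.

Let $x_t=n_t\|\delta_t\|$. If $x_t\ne0$ then $\sqrt2\,n_t\le x_t<kn_t$. Divide the blocks into at most $2\nu$ classes, so that the levels of any two blocks in a class differ by at least two. Within a class the nonzero $x_t$ grow by a factor of at least $k\ge2$, so their sum is at most twice the largest. By Cauchy–Schwarz across the classes,
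$$\Big\|\sum_tn_t\delta_t\Big\|^2\le\Big(\sum_tx_t\Big)^2\le8\nu\sum_tx_t^2.$$

We have $8\nu a\le\kappa/2$. If some $\delta_t\ne0$, then (7) is therefore at most $K-\frac\kappa2\sum_tx_t^2\le K-\kappa$. If every $\delta_t=0$, then (7) equals $K-2\epsilon U(\ell)>K-\kappa$. So the optimal labelings are those that have every $\delta_t=0$ and minimize $U$. ∎

The Exponential Time Hypothesis (ETH) implies that for each $k\ge2$ there is $\eta_k>0$ such that Max $k$-Cut on $m$ vertices has no algorithm with running time $O(2^{\eta_km})$. For $k\ge3$ this follows from the result on $k$-colorability of Impagliazzo, Paturi and Zane (2001). For $k=2$ it follows from their sparsification lemma and the standard linear-size reduction from 3-SAT.

**Theorem 15.** Let $k\ge2$.

(a) For $0<a\le1/(32k)$ and infinitely many $n$, some $X\in\mathcal L_{n,k}$ has at least $n^{1/(512a)}$ optimal partitions for the shift $a$.

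(b) Assume ETH. There is $\alpha_k>0$ such that, for all sufficiently small rational $a>0$, the rounding problem with shift $a$ cannot be solved in time $O(n^{\alpha_k/a})$. This holds even when the entries of $X$ have $O(\log n)$ bits.

*Proof.* Note that $\nu\ge1/(64ka)$.

For (a), let $G$ have no edges, and take $L\ge2$ with $k^L\ge2\nu$. Then $n\le k^{2L}$. By Lemma 14 and the bound $k!\ge k^{k/2}$, the number of optimal partitions is
$$(k!)^{m-1}\ge k^{k\nu L/4}\ge n^{k\nu/8}\ge n^{1/(512a)}.$$

For (b), let $\alpha_k=\eta_k/(64k\log_2k)$ and fix $a\le\min\{\alpha_k/3,\ 1/(32k)\}$. Given a graph with $m_0$ vertices, let $L=\lceil m_0/\nu\rceil$ and add isolated vertices to obtain a graph $G$ with $\nu L$ vertices. Then $n=O(k^{64kam_0})$. The matrix $X^G$ has entries with $O(\log n)$ bits and can be built in time $O(n^3)$. By Lemma 14, an algorithm with running time $O(n^{\alpha_k/a})$ would find a maximum $k$-cut in time $O(2^{\eta_km_0})$. This contradicts ETH. ∎

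For fixed $k$ the exponent in Corollary 12 therefore has the right order in $1/a$. We do not know whether its linear dependence on $k$ is necessary.

## 6. Consensus clustering

Suppose we are given a list of partitions of $[n]$, such as posterior samples from a mixture model with $k$ components, and we want to summarize them by one partition. The loss of Binder (1978) compares the summary with each input. It charges $1-\theta$ for every pair that the input joins and the summary splits, and $\theta$ for every pair that the input splits and the summary joins. Lau and Green (2007) formulate the minimization of the average loss as an integer program. Dahl, Johnson and Müller (2022) develop search heuristics and use unequal costs to control the number of clusters.

Suppose each input has at most $k$ clusters, and let $X\in\mathcal L_{n,k}$ be the average of their partition matrices. Then $Z_{i,j}$ is the fraction of inputs that join $i$ and $j$, and the average loss is exactly (2).

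The summary may have any number of clusters, but a positive shift bounds this number. Veldt, Wirth and Gleich (2017) use the same merging argument to obtain a bound in terms of the rank.

**Lemma 16.** Let $X\in\mathcal L_n$ and $a>0$. A partition that maximizes $F$ among all partitions of $[n]$ has at most $1+1/a$ nonempty sets.

*Proof.* Let $\beta=a/(1+a)$. As in Proposition 5, choose the unit vectors $w_i$ with first coordinate $\sqrt\beta$. Let $s_1,\dots,s_K$ be the sums over the nonempty clusters. They are nonzero, and each $s_c/\|s_c\|$ has first coordinate at least $\sqrt\beta$. Merging two clusters cannot increase $F$, so $s_c\cdot s_{c'}\le0$ for $c\ne c'$. Hence
$$K^2\beta\le\Big\|\sum_{c=1}^K\frac{s_c}{\|s_c\|}\Big\|^2\le K,$$
and $K\le1/\beta$. ∎

**Theorem 17.** Fix $k\ge2$ and a rational $\theta\in(0,1)$. Consider minimizing the average Binder loss over all partitions of $[n]$, given a list of partitions with at most $k$ clusters each.

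(a) If $\theta<1/k$, all minimizers can be listed in time $n^{O(k^2/(1-k\theta)^2)}$ times a polynomial in the input length.

(b) If $\theta\ge1/k$, the problem is NP-hard.

*Proof.* The corresponding shift is $a=(1-k\theta)/(k-1)$. If $\theta<1/k$ then $a>0$ and $1+1/a\le k/(1-k\theta)$. By Lemma 16 and Proposition 5, it suffices to apply Theorem 11 with $\lfloor1+1/a\rfloor$ labels and $d=\lceil1+1/a\rceil$. If $\theta\ge1/k$ then $-1<a\le0$, and Proposition 13 applies. ∎

## References

N. Bansal, A. Blum and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.

D. A. Binder. Bayesian cluster analysis. *Biometrika*, 65, 1978.

P. Bonizzoni, G. Della Vedova and R. Dondi. A PTAS for the minimum consensus clustering problem with a fixed number of clusters. arXiv:0907.1840, 2009.

J. Chen, D. Hermelin and M. Sorge. A note on clustering aggregation for binary clusterings. arXiv:1807.08949, 2018.

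D. B. Dahl, D. J. Johnson and P. Müller. Search algorithms and loss functions for Bayesian clustering. *Journal of Computational and Graphical Statistics*, 31, 2022.

M. Dörnfelder, J. Guo, C. Komusiewicz and M. Weller. On the parameterized complexity of consensus clustering. *Theoretical Computer Science*, 542, 2014.

P. Felzenszwalb, C. Klivans and A. Paul. Iterated linear optimization. arXiv:2012.02213, 2021.

P. Felzenszwalb, C. Klivans and A. Paul. Clustering with semidefinite programming and fixed point iteration. *Journal of Machine Learning Research*, 23(190), 2022.

A. Frieze and M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*, 18, 1997.

I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2, 2006.

M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1995.

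F. K. Hwang, S. Onn and U. G. Rothblum. A polynomial time algorithm for shaped partition problems. *SIAM Journal on Optimization*, 10, 1999.

R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

D. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43, 1996.

J. W. Lau and P. J. Green. Bayesian model-based clustering procedures. *Journal of Computational and Graphical Statistics*, 16, 2007.

K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. *SODA*, 2014.

S. Onn and L. J. Schulman. The vector partition problem for convex objective functions. *Mathematics of Operations Research*, 26, 2001.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

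R. Stevens, F. Liao, B. Su, T. Hadjidimoulas, J. Li and A. Kyrillidis. Exploiting low-rank objective structure in discrete quadratic optimization. arXiv:2602.20376, 2026.

N. Veldt, A. Wirth and D. F. Gleich. Correlation clustering with low-rank matrices. *WWW*, 2017.
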